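\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Op}{\mathcal{A}}
\newcommand{\Ap}{\overline{\mathcal{A}}}
\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\KS}{\mathcal{K}}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cu}{\mathbf{c}}
\newcommand{\skp}[1]{\langle #1\rangle}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{Aggregation and total positivity for linear ill-posed problems}
\author{Claude}
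\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aggregation method minimizes the residual over linear combinations of Tikhonov solutions. We ask which spectral methods, with filter factors $F(\sigma^2/\alpha)$, can take the place of Tikhonov regularization. Suppose that the kernel $F(\lambda/\alpha)$ is totally positive and that the parameters decrease to zero with ratios bounded below. We prove that aggregation with the discrepancy principle is then convergent and of optimal order for all H\"older source conditions, whatever the qualification of $F$. Krylov steps may be mixed in if $F$ is smooth at zero and none of its derivatives vanishes there. For real-analytic $F$, total positivity is also necessary: without it, there are a geometric parameter sequence and a compact operator for which the worst-case error is infinite at every small noise level. The condition can be checked on the Mellin transform of $F$. For instance, fractional asymptotical regularization of order $\theta\in(0,2)$ satisfies it exactly when $1/\theta$ is an integer.
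\end{abstract}

\section{Introduction}
Let $A:X\to Y$ be a compact operator between real Hilbert spaces, and suppose that $Ax=y$ is to be solved from noisy data $\yd$. A search for the parameter in Tikhonov regularization,
\begin{equation}\label{tik}
x_\alpha=(A^*A+\alpha I)^{-1}A^*\yd,
\end{equation}
produces several solutions $x_{\alpha_1},\dots,x_{\alpha_n}$. Aggregation \cite{CPX} uses all of them by forming a linear combination. Kindermann and Zellinger \cite{KZ} study the variant that selects the combination with the smallest residual. They observe that its search space is a rational Krylov space. By mixing this space with the Krylov space of the conjugate gradient method for the normal equations (CGNE), they obtain their rational CG method.

Nothing in the definition of aggregation requires the $x_{\alpha_i}$ to come from \eqref{tik}. One may equally combine iterated or fractional Tikhonov solutions, a few stored Landweber iterates, or snapshots of a gradient flow. This leads to the question of this article: \emph{which regularization methods can be aggregated?} Some restriction is to be expected, since least-squares projection onto general subspaces need not converge \cite{Seidman}. On the other hand, the known proofs for Tikhonov solutions say nothing about the other cases. They write the residual function as an orthogonal polynomial over a fixed denominator, and for other methods there is no such polynomial.

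We answer the question for spectral methods with filter factors $F(\sigma^2/\alpha)$ and real-analytic $F$. The deciding property is total positivity of the kernel $F(\lambda/\alpha)$. If it holds, aggregation along any geometric parameter sequence, stopped by the discrepancy principle, is of optimal order for every H\"older source condition. If it fails, the worst-case error is infinite for a suitable operator and a suitable geometric sequence. The positive half does not need analyticity, and it extends to mixed spaces under a condition on the derivatives of $F$ at zero.

The methods are defined in Section~\ref{sec:agg}, where we also represent totally positive filters by means of Schoenberg's theory \cite{Schoenberg}. Section~\ref{sec:sign} contains the central estimate, which is obtained by counting sign changes. It leads to the error bound in Section~\ref{sec:reg}. The converse is proved in Section~\ref{sec:break}, and Section~\ref{sec:ex} applies the criterion to standard methods. We work throughout with deterministic noise and exact arithmetic. The converse concerns the worst-case error over source sets; we do not prove divergence for one fixed exact solution.

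We close the introduction with related work. Optimal order of CGNE with the discrepancy principle is due to Nemirovskii \cite{Nem}; see also \cite{EHN,Hanke}. Grimm \cite{Grimm} proved it for rational Krylov spaces with one repeated pole. The closest result is that of Kindermann \cite{Kin}, who proved it for the aggregation of Tikhonov solutions and for rational CG when the parameters are sufficiently large. Combinations with data-independent coefficients are known to raise the qualification of Tikhonov regularization \cite{HPR}. We borrow two ideas from the analysis of CGNE. One is Nemirovskii's, to bound the residual by its part to the left of the first zero. The other, due to Hucker and Rei\ss{} \cite{HR}, is to interpolate between consecutive iterates, which we do in the proof only. What is new, to our knowledge, is a regularization theory for search spaces without polynomial or rational structure, together with the characterization of the analytic filters for which it holds.

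\section{The aggregation method for general filters}\label{sec:agg}
Let $A\neq0$ have the singular system $Av_j=\sigma_ju_j$, and put $\Op=A^*A$ and $\Ap=AA^*$. We assume
\[ \xd\in N(A)^\perp,\qquad y=A\xd,\qquad \|\yd-y\|\le\delta,\qquad\delta>0. \]
For a continuous $f:[0,\infty)\to\R$ with $f(\lambda)=O(\sqrt\lambda)$ as $\lambda\to0$, let
\[ x[f]:=\sum_j\frac{f(\sigma_j^2)}{\sigma_j}\skp{\yd,u_j}v_j . \]
If $\mu$ is the spectral measure of $\Ap$ and $\yd$, including a possible atom at $0$, then
\begin{equation}\label{res}
\|Ax[f]-\yd\|^2=\int(1-f)^2\,d\mu .
\end{equation}

\begin{definition}
A \emph{filter} is a continuous function $F:[0,\infty)\to\R$ with $F(s)=O(\sqrt s)$ as $s\to0$ and $F(s)\to1$ as $s\to\infty$. It is \emph{totally positive} if
\[ \det\big[F(\lambda_i/\alpha_j)\big]_{i,j=1}^n\ge0 \]
for all $n$, all $0<\lambda_1<\dots<\lambda_n$, and all $0<\alpha_1<\dots<\alpha_n$.
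\end{definition}

A filter defines the regularized solutions $x_\alpha:=x[F(\cdot/\alpha)]$, and $F(s)=s/(1+s)$ gives \eqref{tik}. For pairwise distinct positive parameters $\alpha_1,\alpha_2,\dots$ let
\[ \RS^k:=\spa\{x_{\alpha_1},\dots,x_{\alpha_k}\},\qquad
\KS^l:=\spa\{x[\lambda],\dots,x[\lambda^l]\}. \]
Since $x[\lambda^j]=\Op^{j-1}A^*\yd$, the second space is the Krylov space of CGNE. Given nondecreasing sequences of nonnegative integers with $k(n)+l(n)=n$, we define
\begin{equation}\label{method}
\X^n:=\RS^{k(n)}+\KS^{l(n)},\qquad x_n:=\argmin_{x\in\X^n}\|Ax-\yd\|,\qquad x_0=0 .
\end{equation}
The minimizer is unique because $\X^n\subset N(A)^\perp$. A step in which $l$ increases is a \emph{Krylov step}. The case without Krylov steps is the \emph{aggregation method}, and the case with only Krylov steps is CGNE. The rational CG method of \cite{KZ} has the Tikhonov filter and $k(n)=\lfloor n/2\rfloor$.

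We stop by the discrepancy principle with a fixed $\tau>1$:
\[ n_*:=\min\{n\ge0:\ \|Ax_n-\yd\|\le\tau\delta\}. \]
This index is finite if $\inf_i\alpha_i=0$. Indeed, $k(n)$ or $l(n)$ is unbounded, so \eqref{res} can be brought arbitrarily close to $\mu(\{0\})\le\delta^2$, by dominated convergence or by polynomial approximation. For the Tikhonov filter it is finite for all parameter sequences, since the residual on $\RS^k$ is at most that on $\KS^k$ \cite[Theorem~1]{KZ}. For $\nu>0$, the worst-case error is
\[ \Delta_\nu(\delta):=\sup\big\{\|x_{n_*}-\xd\|:\ \xd=\Op^\nu w,\ \|w\|\le1,\ \|\yd-A\xd\|\le\delta\big\}, \]
and optimal order means $\Delta_\nu(\delta)=O(\delta^{2\nu/(2\nu+1)})$.

Two assumptions will be used for the positive results. The first is that the parameters do not drop abruptly: for some $q\in(0,1)$,
\begin{equation}\label{ratio}
\alpha_i\ge q\min\{\|A\|^2,\alpha_1,\dots,\alpha_{i-1}\}\qquad\text{for all }i\ge1 .
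\end{equation}
Every geometric sequence satisfies this with a suitable $q$. The second is needed only if there are Krylov steps:
\begin{equation}\label{taylor}
F\in C^\infty[0,s_0]\ \text{ for some }s_0>0,\qquad F^{(j)}(0)\neq0\ \text{ for all }j\ge1 .
\end{equation}

\subsection{Representation of totally positive filters}
With a filter we associate the Mellin transform
\[ M(z):=\int_0^\infty F(s)s^{-z-1}\,ds=\int_\R e^{-zt}F(e^t)\,dt,\qquad 0<\operatorname{Re}z<\tfrac12 . \]
As $F(s)\to1$, we have $zM(z)\to1$ for $z\downarrow0$. In particular $M\not\equiv0$. It follows that the functions $1$, $F(\lambda/\alpha_i)$, and $\lambda^j$, $j\ge1$, are linearly independent on $(0,\infty)$. In a vanishing combination, the limits $\lambda\to\infty$ and $\lambda\to0$ remove the powers and the constant, and the rest has the transform $M(z)\sum_ic_i\alpha_i^{-z}$.

The \emph{Laguerre--P\'olya class} consists of the entire functions
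\begin{equation}\label{LP}
\Psi(z)=cz^pe^{-\gamma z^2+dz}\prod_{j}(1+d_jz)e^{-d_jz}
\end{equation}
with $c\ne0$, $d$, $d_j$ real, $p\in\mathbb N_0$, $\gamma\ge0$, and $\sum d_j^2<\infty$. It is invariant under real translations, and it contains every real entire function of order less than two that has only real zeros. A \emph{P\'olya frequency function} is an integrable $\Lambda$ with $\int\Lambda>0$ and $\det[\Lambda(t_i-a_j)]\ge0$ for all increasing finite sequences $(t_i)$, $(a_j)$. We use two theorems of Schoenberg; see \cite{Schoenberg}, \cite[Chapter~7]{Karlin}, or the survey \cite{Groch}.
\begin{itemize}
\item The two-sided Laplace transforms of P\'olya frequency functions are exactly the functions $1/\Psi$, where $\Psi$ is in the Laguerre--P\'olya class, $\Psi(0)>0$, and $\Psi$ is not of the form $ce^{dz}$.
\item Convolution with a P\'olya frequency function does not increase the number of sign changes of a bounded, piecewise continuous function.
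\end{itemize}

It is convenient to write convolutions as sums of random variables. We call
\begin{equation}\label{Z}
Z=d+\sqrt{2\gamma}\,G+\sum_jd_j(T_j-1),\qquad \sum_jd_j^2<\infty,
\end{equation}
a \emph{P\'olya variable}, where $G$ is standard normal, the $T_j$ are standard exponential, and all are independent. With $c=1$ and $p=0$ in \eqref{LP}, we have $\Ex e^{-zZ}=1/\Psi(z)$ whenever $1+d_j\operatorname{Re}z>0$ for all $j$. Hence a nonconstant P\'olya variable has a P\'olya frequency function as its density.

\begin{proposition}\label{prop:rep}
A filter is totally positive if and only if $1/M$ extends to a function of the Laguerre--P\'olya class. In this case $F(e^t)=\Prob(Z\le t)$ for a P\'olya variable $Z$.
\end{proposition}
\begin{proof}
The function $e^{-t/4}F(e^t)$ is continuous and integrable, and its Laplace transform is $M(z+\frac14)$. It is a P\'olya frequency function exactly when $F$ is totally positive. If $1/M$ is entire, then it vanishes at $0$, and it is positive on $(0,\frac12)$ because it is positive near $0$ and $M$ is finite. The equivalence now follows from Schoenberg's first theorem.

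Moreover, $1/M(z)=z\Psi(z)$, where $\Psi$ has the form \eqref{LP} with $c=1$ and $p=0$. For the corresponding $Z$ and small $\operatorname{Re}z>0$, the Laplace transform of $\Prob(Z\le t)$ is $z^{-1}\Ex e^{-zZ}=M(z)$. The representation follows by uniqueness of the transform.
\end{proof}

The qualification of $F$ is limited by the largest positive $d_j$, and we split these off. Fix $N>0$ and number the terms in \eqref{Z} so that $d_1,\dots,d_m$ are those with $d_j\ge1/N$; here $m=0$ is possible. Put
\begin{equation}\label{split}
U:=\sum_{j=1}^md_jT_j\ge0,\qquad V:=Z-U .
\end{equation}
Then $V$ is a P\'olya variable independent of $U$, and $\Ex e^{NV}<\infty$. Also,
\[ \Prob(V\le t)\,\Prob(U\le1)\le F(e^{t+1})\le ce^{t/2}. \]
Let $G'$ be a further independent standard normal variable. By Markov's inequality and averaging over $G'$, there is $K=K(F,N)\ge1$ such that
\begin{equation}\label{tails}
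\Prob(V+\epsilon G'\le t)\le Ke^{t/2},\qquad \Prob(V+\epsilon G'\ge t)\le Ke^{-Nt}
\end{equation}
for all $t\in\R$ and $0\le\epsilon\le1$. For $\beta>0$ we define
\[ \chi_\beta(\lambda):=\min\{1,K(\beta/\lambda)^N\},\qquad\chi_\beta(0):=1 . \]

The next lemma shows that $m+1$ parameters suffice to remove $U$. It is a form of extrapolation, and the proof is the classical argument for the positivity of B-splines.

\begin{lemma}\label{lem:extra}
Let $F$ be totally positive, and take $m+1$ distinct parameters $\alpha\le\beta$. The span of the corresponding functions $F(\cdot/\alpha)$ contains an $f$ with $0\le1-f\le\chi_\beta$.
\end{lemma}
\begin{proof}
For $m=0$ this follows from \eqref{tails}. Let $m\ge1$, let $a_0<\dots<a_m$ be the logarithms of the parameters, and let $g$ be the density of $U$. It vanishes for $t<0$ and solves $\prod_{j=1}^m(1+d_j\partial_t)g=0$ for $t>0$. The solution space has dimension $m$, so some nonzero $B=\sum_{i=0}^mc_ig(\cdot-a_i)$ is supported in $[a_0,a_m]$.

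Put $B_0=B$ and
\[ B_j=(1+d_j\partial_t)B_{j-1}=d_je^{-t/d_j}\big(e^{t/d_j}B_{j-1}\big)',\qquad 1\le j\le m-1. \]
The functions $B_0,\dots,B_{m-2}$ are continuous, piecewise smooth, and compactly supported. Hence each step adds at least one sign change. On each of the $m$ intervals $(a_{i-1},a_i)$, the function $B_{m-1}$ is a multiple of $e^{-t/d_m}$, so it has at most $m-1$ sign changes. Thus $B$ has none, and we may normalize it to a probability density. For $f(e^t):=\sum_ic_iF(e^{t-a_i})$ we obtain
\[ 1-f(e^t)=\int\Prob(V>t-a)B(a)\,da\in\big[0,\Prob(V>t-\log\beta)\big], \]
and \eqref{tails} completes the proof.
\end{proof}

\section{Sign changes of the residual function}\label{sec:sign}
We first record a standard counting rule from the theory of total positivity \cite{Karlin}, in the form in which we need it.

\begin{lemma}\label{lem:count}
Let $\Lambda$ be the density of a P\'olya variable with $\gamma>0$. Let $h_0,\dots,h_p$ be nonzero nonnegative measures carried by disjoint intervals, ordered from left to right. Assume that each is a point mass or has a bounded density. Put $w_j=\Lambda*h_j$, and let $w=\sum_jc_jw_j$ with coefficients not all zero.
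\begin{itemize}
\item[(i)] The function $w$ has at most $p$ real zeros, counted with multiplicity. If it has $p$ distinct zeros, then $c_0\ne0$ and $w$ has the sign of $c_0$ to the left of them.
\item[(ii)] Unless $w$ is a multiple of $w_0$, the function $(w/w_0)'$ has at most $p-1$ zeros.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\Lambda=g*\tilde\Lambda$, where $g$ is a normal density that carries half of the Gaussian part. For $a_0<\dots<a_j$, the Cauchy--Binet formula gives
\[ \det\big[\Lambda^{(i)}(t-a_l)\big]_{i,l=0}^j=\int_{s_0<\dots<s_j}\det\big[g^{(i)}(t-s_l)\big]\det\big[\tilde\Lambda(s_i-a_l)\big]\,ds . \]
The first factor is a positive multiple of the Vandermonde determinant of the $s_l$. The second is continuous and nonnegative. It is not identically zero, since translates of $\tilde\Lambda$ are linearly independent. So the integral is positive.

Integration against $dh_0(a_0)\cdots dh_j(a_j)$ shows that all Wronskians $\operatorname{Wr}(w_0,\dots,w_j)$ are positive. Such functions form an extended complete Chebyshev system \cite[Chapter~XI, Theorem~1.1]{KS}. That is, a nontrivial combination of $w_0,\dots,w_j$ has at most $j$ zeros with multiplicity, and $\det[w_l(t_i)]_{i,l=0}^j>0$ for $t_0<\dots<t_j$. The same holds for $w_1,\dots,w_p$.

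If $w$ vanishes at $t_1<\dots<t_p$, then $w(t_0)$ is a constant multiple of $\det[w_l(t_i)]_{i,l=0}^p$. This determinant is positive for $t_0<t_1$, and so is its coefficient of $w_0(t_0)$. This proves (i). Part (ii) follows from the same theorem and the identity
\[ \operatorname{Wr}\big((w_1/w_0)',\dots,(w_j/w_0)'\big)=w_0^{-j-1}\operatorname{Wr}(w_0,\dots,w_j). \qedhere \]
\end{proof}

The following alternative takes over the role that orthogonal polynomials play for CGNE. It says that either a step does not amplify the spectral components below $\beta$, or the residual was already small before the step.

\begin{proposition}\label{prop:alt}
Let $F$ be totally positive, and let $\mu$ be a finite measure with compact support in $[0,\infty)$. Let
\[ W=\spa\{F(\lambda/\alpha_1),\dots,F(\lambda/\alpha_k),\lambda,\dots,\lambda^l\},\qquad n=k+l\ge1, \]
and assume \eqref{taylor} if $l>0$. Let $W_-$ be obtained by omitting either one of the $F(\lambda/\alpha_i)$ or $\lambda^l$. Denote by $f$ and $f_-$ the $L^2(\mu)$-projections of $1$ onto $W$ and $W_-$, and put
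\[ f_\omega=(1-\omega)f_-+\omega f,\qquad0<\omega<1 . \]
If $\beta>0$ is smaller than each of $\alpha_1,\dots,\alpha_k$, then at least one of the following holds:
\begin{gather}
0\le f_\omega(\lambda)\le K\sqrt{\lambda/\beta}\quad\text{for $\mu$-almost all }\lambda\le\beta,\label{altA}\\
(1-\omega)\int(1-f_-)^2\,d\mu\le\int\chi_\beta\,d\mu .\label{altB}
\end{gather}
\end{proposition}
\begin{proof}
In Steps 1--4 we make three simplifications. We assume that $l=0$ and that the support of $\mu$ has more than $n$ points in $(0,\infty)$. We also replace $V$ and $Z$ by $V+\epsilon G'$ and $Z+\epsilon G'$ with $0<\epsilon\le1$, keeping the notation. The bounds \eqref{tails} are then still available.

We use the variable $t=\log\lambda$, with $\lambda=0$ corresponding to $t=-\infty$. Let $a_1<\dots<a_n$ be the logarithms of the parameters and $\Phi(t)=\Prob(Z\le t)$. Then $W$ is spanned by the translates $\Phi(\cdot-a_i)=\Phi'*\one_{[a_i,\infty)}$. Any $p$ of the $a_i$ divide $\R$ into $p+1$ intervals, and we apply Lemma~\ref{lem:count}(i) to their indicator functions. It shows that a nontrivial combination of $p$ translates has at most $p-1$ zeros, and that a nontrivial combination of $p$ translates and the constant $1$ has at most $p$ zeros, with multiplicity. In particular, $p$ translates can interpolate at any $p$ points.

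\emph{Step 1: functions with the maximal number of zeros.}
Suppose that $v=1-\sum_{j=1}^pc_j\Phi(\cdot-a_{i_j})$, $i_1<\dots<i_p$, has $p\ge1$ distinct zeros. By Rolle's theorem, $v'$ has $p-1$ zeros between them. By Lemma~\ref{lem:count}(i) for point masses, it has no others. Since $v(-\infty)=1$, the function $v$ decreases up to its first zero, and the sign statement of the lemma gives $c_1>0$.

\emph{Step 2: the zeros of $r:=1-f_\omega$.}
If $v\in1-W$ is orthogonal to $p$ of the translates, it changes sign at least $p$ times. Otherwise it has $j<p$ sign changes, and a combination $u$ of $j+1$ of these translates changes sign exactly there and has no other zeros. Then $uv$ has one sign and at most $n$ distinct zeros, which contradicts $\int uv\,d\mu=0$.

Consequently, $1-f$ has $n$ zeros and $1-f_-$ has $n-1$. Write
\[ r=1-\sum_{i=1}^nc_i\Phi(\cdot-a_i). \]
By Step 1, the coefficient of $\Phi(\cdot-a_1)$ is positive in $f$ and nonnegative in $f_-$. Hence $c_1>0$. The function $r$ is orthogonal to $W_-$, so it has at least $n-1$ sign changes, and it has at most $n$ zeros with multiplicity. Thus all its zeros $\theta_1<\dots<\theta_p$ are simple, and $p\in\{n-1,n\}$. We put $\theta_1=\infty$ if $p=0$, and claim that
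\begin{equation}\label{rle1}
0<r\le1\qquad\text{on }(-\infty,\theta_1).
\end{equation}
For $n=1$ this follows from $c_1>0$. Let $n\ge2$, and suppose that $r'(t)>0$ for some $t<\theta_1$. Then $r'$ has a zero in $(t,\theta_1)$ and at least $n-2$ zeros in $(\theta_1,\theta_p)$. By Lemma~\ref{lem:count}(i) these are all its zeros, and $-c_1>0$, a contradiction. So $r$ is nonincreasing on $(-\infty,\theta_1)$, and \eqref{rle1} holds.

\emph{Step 3: restriction to the left of $\theta_1$.}
If $p\le1$, let $v=1$. Otherwise use $p-1$ translates from $W_-$ to form $v\in1-W_-$ with the zeros $\theta_2,\dots,\theta_p$. These zeros are simple and there are no others. In both cases $vr\le0$ for $t\ge\theta_1$, and $0<v\le1$ for $t<\theta_1$ by Step~1. Orthogonality gives $\int(1-f)\,d\mu=\int(1-f)^2\,d\mu$, and likewise for $f_-$. Therefore
\begin{equation}\label{nem}
(1-\omega)\int(1-f_-)^2\,d\mu\le\int r\,d\mu=\int vr\,d\mu\le\int_{t<\theta_1}r\,d\mu .
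\end{equation}

\emph{Step 4: a single crossing.}
Let $\Lambda$ be the density of $V$, and define
\[ H=1-\sum_{i=1}^nc_i\one_{[a_i,\infty)},\qquad \tilde H(t)=\Ex H(t-U). \]
Then $r=\Lambda*\tilde H$. If $S$ denotes the number of sign changes, Schoenberg's second theorem gives
\[ n-1\le p\le S(\tilde H)\le S(H)\le n . \]
If $S(H)=n$, then $r(+\infty)=H(+\infty)$ has the sign $(-1)^n$, which forces $p=n$. So $S(\tilde H)=p$ in every case.

Put $a_0=\log\beta<a_1$. As $U\ge0$, we have $\tilde H=1$ on $(-\infty,a_1)$. Hence
\[ \tilde H=\one_{(-\infty,a_0]}+\sum_{j=0}^p(-1)^jh_j \]
with nonzero, bounded functions $h_j\ge0$ carried by consecutive subintervals of $(a_0,\infty)$. Let
\[ \psi(t):=\big(\Lambda*\one_{(-\infty,a_0]}\big)(t)=\Prob(V\ge t-a_0),\qquad Q:=r/\psi . \]
Lemma~\ref{lem:count}(ii), applied to these $p+2$ functions, shows that $Q'$ has at most $p$ zeros. We claim that
\begin{equation}\label{cross}
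t<t'<\theta_1\ \text{ and }\ Q(t')\ge1\quad\Longrightarrow\quad Q(t)\ge1 .
\end{equation}
If $p=0$, then $Q\ge1$ everywhere. Let $p\ge1$ and suppose $Q(t)<1$. Since $Q(-\infty)=1$, there is a local minimum in $(-\infty,t')$ with value below $1$. Since $Q(\theta_1)=0$, there is a local maximum in $(t,\theta_1)$ with value at least $1$. Rolle's theorem gives $p-1$ further zeros of $Q'$ in $(\theta_1,\theta_p)$. This makes $p+1$ zeros, and \eqref{cross} is proved.

If $a_0<\theta_1$ and $Q(a_0)\ge1$, then $\psi\le r\le1$ on $(-\infty,a_0]$ by \eqref{rle1} and \eqref{cross}. The first bound in \eqref{tails} yields \eqref{altA}. Otherwise, $r(t)<\psi(t)$ whenever $a_0\le t<\theta_1$. By \eqref{rle1} and the second bound in \eqref{tails}, we then have $r\le\chi_\beta$ for all $t<\theta_1$, and \eqref{nem} yields \eqref{altB}.

\emph{Step 5: removal of the simplifications.}
Both \eqref{altA} and \eqref{altB} are preserved when $f$ and $f_-$ converge in $L^2(\mu)$, and along any sequence one of the two holds infinitely often. Suppose first that $\mu$ has more than $n$ support points in $(0,\infty)$ and that the given basis of $W$ is linearly independent in $L^2(\mu)$. The projections then depend continuously on the basis. For $l=0$ it suffices to let $\epsilon\to0$. For $l>0$, condition \eqref{taylor} and $F(0)=0$ give
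\[ \frac{1}{\eta^jF^{(j)}(0)}\sum_{i=1}^j(-1)^{j-i}\binom ji F(i\eta\lambda)\to\lambda^j\qquad(\eta\to0), \]
uniformly on bounded sets. So we apply the case $l=0$ with the additional parameters $1/(i\eta)$, $i=1,\dots,l$, and let $\eta\to0$. Omitting $\lambda^l$ corresponds to omitting $1/(l\eta)$.

For general $\mu$, let $\mu_0$ be the counting measure of a finite set of more than $n$ positive points on which the basis of $W$ is independent. The result holds for $\mu+\eta\mu_0$; let $f^\eta$ be the corresponding projection. Fix a representative $f\in W$. Minimality of $f^\eta$ and Pythagoras' theorem give
\[ \|f^\eta-f\|^2_{L^2(\mu)}\le\eta\,\|1-f\|^2_{L^2(\mu_0)}, \]
and the same holds for $f_-$. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Regularization with the discrepancy principle}\label{sec:reg}
We can now prove the first main result. It compares the error, for each individual $\xd$, with the best error bound of $\nu$ times iterated Tikhonov regularization. Estimates of this kind are called quasioptimal in \cite{RH}.

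\begin{theorem}\label{th:main}
Let $F$ be a totally positive filter, let the parameters satisfy \eqref{ratio}, and assume \eqref{taylor} if there are Krylov steps. For every $\nu>0$ there is $C=C(F,q,\tau,\nu)$ such that, whenever $n_*$ is finite, the method \eqref{method} satisfies
\begin{equation}\label{oracle}
\|x_{n_*}-\xd\|\le C\inf_{\alpha>0}\Big(\big\|\alpha^\nu(\Op+\alpha I)^{-\nu}\xd\big\|+\frac\delta{\sqrt\alpha}\Big).
\end{equation}
In particular, if $\inf_i\alpha_i=0$, then $x_{n_*}\to\xd$ as $\delta\to0$ for every $\xd\in N(A)^\perp$, and $\Delta_\nu(\delta)\le2C\delta^{2\nu/(2\nu+1)}$ for every $\nu>0$.
\end{theorem}
\begin{proof}
Let $P_\alpha$ be the spectral projection of $\Op$ for $[0,\alpha]$, and put $b(\alpha)=\|\alpha^\nu(\Op+\alpha I)^{-\nu}\xd\|$ and $n=n_*$. Since $\|A(x_n-\xd)\|\le(\tau+1)\delta$, we have for all $\alpha>0$
\begin{equation}\label{high}
\|P_\alpha\xd\|\le2^\nu b(\alpha),\qquad\|(I-P_\alpha)(x_n-\xd)\|\le(\tau+1)\frac\delta{\sqrt\alpha}.
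\end{equation}
This settles the case $n=0$. Let $n\ge1$, so that $\|y\|>(\tau-1)\delta$. We use \eqref{split} and \eqref{tails} with $N=2\nu+1$. By \eqref{res}, $x_n=x[f]$ and $x_{n-1}=x[f_-]$, with $f$ and $f_-$ as in Proposition~\ref{prop:alt} for $k=k(n)$ and $l=l(n)$.

Put $\kappa=(\tau-1)/2$. The function $\beta\mapsto\|\chi_\beta(\Ap)^{1/2}y\|$ is continuous and nondecreasing. It tends to $0$ as $\beta\to0$ and equals $\|y\|$ at $\beta=\|A\|^2$. So there is $\beta_*\in(0,\|A\|^2)$ with
\begin{equation}\label{beta}
\|\chi_{\beta_*}(\Ap)^{1/2}y\|=\kappa\delta .
\end{equation}
Define $\omega\in(0,1)$ by $(1-\omega)\tau^2=(1+\kappa)^2$. The method has not stopped at $n-1$, and therefore
\begin{equation}\label{notB}
\int\chi_\beta\,d\mu\le(1+\kappa)^2\delta^2<(1-\omega)\int(1-f_-)^2\,d\mu\qquad\text{for all }\beta\le\beta_* .
\end{equation}

At most $m$ of the parameters used in $\X^{n-1}$ are $\le\beta_*$. Otherwise Lemma~\ref{lem:extra} would give $\int(1-f_-)^2\,d\mu\le\int\chi_{\beta_*}\,d\mu$, contrary to \eqref{notB}. Hence at most $m+1$ of $\alpha_1,\dots,\alpha_k$ are $\le\beta_*$. By \eqref{ratio} and induction, the $j$th of these exceeds $q^j\beta_*$. Thus
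\begin{equation}\label{lower}
\alpha_i>\beta:=q^{m+1}\beta_*,\qquad i=1,\dots,k .
\end{equation}

We apply Proposition~\ref{prop:alt} with this $\beta$, once with $\omega$ and once with $\omega/2$. In both cases \eqref{notB} excludes \eqref{altB}, so \eqref{altA} holds. From
\[ f=f_\omega+\frac{2(1-\omega)}\omega\,(f_\omega-f_{\omega/2}) \]
we get $|f(\lambda)|\le2K\omega^{-1}\sqrt{\lambda/\beta}$ for $\mu$-almost all $\lambda\le\beta$. As $\mu([0,\beta])\le\int\chi_\beta\,d\mu\le\tau^2\delta^2$, it follows that
\[ \|P_\beta x_n\|^2=\int_{(0,\beta]}\frac{f(\lambda)^2}\lambda\,d\mu\le\Big(\frac{2K\tau}\omega\Big)^2\frac{\delta^2}\beta . \]
Together with \eqref{high}, this gives
\begin{equation}\label{pre}
\|x_n-\xd\|\le\|P_\beta\xd\|+\Big(\frac{2K\tau}\omega+\tau+1\Big)q^{-(m+1)/2}\frac\delta{\sqrt{\beta_*}} .
\end{equation}

Now let $\alpha>0$ be arbitrary. By \eqref{beta}, $\|AP_\beta\xd\|\le\kappa\delta$, so
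\[ \|P_\beta\xd\|\le\|P_\alpha\xd\|+\alpha^{-1/2}\|AP_\beta\xd\|\le2^\nu b(\alpha)+\kappa\frac\delta{\sqrt\alpha}. \]
If $\alpha\le\beta_*$, then $\delta/\sqrt{\beta_*}\le\delta/\sqrt\alpha$. If $\alpha>\beta_*$, then
\[ \frac\lambda{\beta_*}\chi_{\beta_*}(\lambda)\le K\min\{1,(\beta_*/\lambda)^{2\nu}\}\le K\Big(\frac{2\alpha}{\lambda+\alpha}\Big)^{2\nu}, \]
and \eqref{beta} gives $\kappa\delta/\sqrt{\beta_*}\le2^\nu\sqrt K\,b(\alpha)$. Inserting these bounds into \eqref{pre} proves \eqref{oracle}.

The last assertions follow because $b(\alpha)\to0$ as $\alpha\to0$, and $b(\alpha)\le\alpha^\nu\|w\|$ if $\xd=\Op^\nu w$.
\end{proof}

\begin{remark}
For $\xd=\Op^\nu w$, equation \eqref{beta} gives $\kappa^2\delta^2\le K\beta_*^{2\nu+1}\|w\|^2$. By \eqref{lower}, all parameters that are used exceed $c\,(\delta/\|w\|)^{2/(2\nu+1)}$. A geometrically decreasing sequence therefore needs only $O(\log(1/\delta))$ regularized solutions. This lower bound on the parameters is a consequence of the stopping rule. The sequence itself can be fixed without knowledge of $\delta$ or $\nu$.
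\end{remark}

\section{Breakdown and a converse}\label{sec:break}
The spaces generated by Tikhonov solutions stop growing only after the least-squares problem has been solved; cf.\ \cite[Proposition~3]{KZ}. For other filters such a breakdown can come too early. The new direction is then useless for the exact data, and the minimization spends it on fitting the noise.

\begin{lemma}\label{lem:fail}
Let $\X^p=\spa\{x[f_1],\dots,x[f_p]\}$ for $p\le n$, where $f_1,\dots,f_n$ are real-analytic and linearly independent on $(0,\infty)$. Suppose that there is a finite set $\Sigma\subset(0,\infty)$ on which the $f_i$ are linearly dependent and on which their span does not contain the constant $1$. Then there is a compact $A$ such that, for every $\nu>0$ and $\tau>1$, we have $\Delta_\nu(\delta)=\infty$ for all sufficiently small $\delta$.
\end{lemma}
\begin{proof}
After decreasing $n$, we may assume that the restrictions of $f_1,\dots,f_{n-1}$ to $\Sigma$ are independent and that their span $L\subset\R^\Sigma$ contains the restriction of $f_n$. Let $u$ be a nontrivial combination of $f_1,\dots,f_n$ that vanishes on $\Sigma$. By analyticity there are $\epsilon_j\downarrow0$ with $u(\epsilon_j)\neq0$. Let $A$ be the diagonal operator on $\R^\Sigma\oplus\ell^2$ with entries $\sqrt\lambda$, $\lambda\in\Sigma$, and $\sqrt{\epsilon_j}$. With the unit vectors $e_j$ of $\ell^2$, put
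\[ y=c\delta\one_\Sigma,\qquad\yd=y+\delta e_j,\qquad c=\tau/\operatorname{dist}(\one_\Sigma,L). \]
For small $\delta$, the solution $\xd=A^{-1}y$ has the form $\Op^\nu w$ with $\|w\|\le1$.

The space $A\X^p$ is spanned by the vectors $cf_i|_\Sigma+f_i(\epsilon_j)e_j$, $i\le p$. As $f_i(\epsilon_j)\to0$, the squared residual at step $n-1$ tends to $(\tau^2+1)\delta^2$ for $j\to\infty$. On the other hand, $A\X^n$ contains $u(\epsilon_j)e_j$, so it equals $L\oplus\R e_j$, and the residual at step $n$ is $\tau\delta$. For large $j$ we thus have $n_*=n$ and
\[ \skp{x_n-\xd,e_j}=\delta/\sqrt{\epsilon_j}\to\infty. \qedhere \]
\end{proof}

The second main result is that this situation occurs for every analytic filter that is not totally positive, even with geometric parameters.

\begin{theorem}\label{th:conv}
Let the filter $F$ be real-analytic on $(0,\infty)$ and not totally positive. Then there is $q_0\in(0,1)$ such that the following holds for almost every $q\in(q_0,1)$, and for every such $q$ if $F$ is monotone. For each $\alpha_1>0$ there is a compact $A$ for which the aggregation method with $\alpha_i=\alpha_1q^{i-1}$ satisfies
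\[ \Delta_\nu(\delta)=\infty \]
for every $\nu>0$, every $\tau>1$, and all sufficiently small $\delta$ (depending on $\nu$ and $\tau$).
\end{theorem}
\begin{proof}
Put $q=e^{-h}$, $t=\log(\lambda/\alpha_1)$, $\Phi(t)=F(e^t)$, and
\[ \varphi_i(t)=\Phi(t+(i-1)h),\qquad D_n(t_1,\dots,t_n)=\det[\varphi_i(t_j)]_{i,j=1}^n . \]
We consider $D_n$ on the connected set $\Omega_n=\{t_1>\dots>t_n\}$. By linear independence, it is a nonzero analytic function. We look for a zero of $D_n$ to which Lemma~\ref{lem:fail} applies.

\emph{Step 1: for every small $h$, some $D_n$ takes both signs.}
By assumption, $\det[\Phi(t_j+s_l)]_{j,l=1}^p<0$ for some $p$, some $t\in\Omega_p$, and some $s_1<\dots<s_p$. There is $h_0>0$ such that, for $h<h_0$, the determinant stays negative when the $s_l$ are rounded to multiples $i_lh$ of $h$. We set $q_0=e^{-h_0}$. Determinants of the same form can also be positive. For $i_l=2lL$, $t_j=(1-2j)Lh$, and integers $L\to\infty$, the matrix tends to a triangular matrix with unit diagonal.

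Suppose that $\varepsilon_nD_n\ge0$ on $\Omega_n$ for all $n\le p$, with signs $\varepsilon_n$. Consider any finite block of consecutive columns of the matrix $[\Phi(t_j+ih)]$, $1\le j\le p$, $i\in\mathbb Z$. Its minors of order $n$ with consecutive rows and columns are values of $D_n$. For almost every $t\in\Omega_p$, they all have the strict sign $\varepsilon_n$. Fekete's criterion \cite[Theorem~2.5]{Ando} states that all minors of order $n$ then have this sign. By continuity, $\varepsilon_p\det[\Phi(t_j+i_lh)]\ge0$ for all $t\in\Omega_p$ and $i_1<\dots<i_p$, a contradiction.

\emph{Step 2: double points are exceptional.}
Call $t$ a double point if there is $\xi\ne t$ with $\varphi_1(\xi)=\varphi_1(t)$ and $\varphi_2(\xi)=\varphi_2(t)$. For fixed $t$, only countably many $\xi\neq t$ satisfy $\Phi(\xi)=\Phi(t)$. As $\Phi$ is analytic and not periodic, each of them satisfies $\Phi(\xi+h)=\Phi(t+h)$ for only countably many $h$. The set of pairs $(t,h)$ for which $t$ is a double point is $\sigma$-compact. By Fubini's theorem, the double points form a null set for almost every $h$. If $F$ is monotone, it is injective, and there are no double points for any $h$.

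We fix $h<h_0$ for which the double points form a null set, and $n$ as in Step~1. If $n=1$, a zero of $\varphi_1$ gives the set $\Sigma$. Let $n\ge2$.

\emph{Step 3: a hypersurface of zeros.}
Since $\Omega_n$ is connected and $D_n$ vanishes on no open set, $D_n$ takes both signs in some open box contained in $\Omega_n$. Join two generic points of the box with opposite signs by changing one coordinate at a time. On one of the segments, $D_n$ changes sign. Call the varying coordinate $\xi$, rename the others $t'=(t_1,\dots,t_{n-1})$, and write $D(t',\xi)$ for the determinant. Then $D(t',\cdot)$ changes sign on an open interval $I$ for all $t'$ in an open set $O$, where $O\times I$ lies in the box.

Among the zeros in $O\times I$ of odd order in $\xi$, choose one of least order $\rho$. Near it, the equation $\partial_\xi^{\rho-1}D=0$ has a unique solution $\xi=\xi(t')$, which is analytic by the implicit function theorem. For nearby $t'$, the function $D(t',\cdot)$ still has a nearby zero of odd order. That order is at least $\rho$, so the zero is $\xi(t')$. After shrinking $O$, we have
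\[ D(t',\xi(t'))=0\qquad\text{for all }t'\in O . \]

\emph{Step 4: the constant is not always in the span.}
The argument is that of the trisecant lemma for projective curves. Let
\[ \cu=(1,\varphi_1,\dots,\varphi_n):\R\to\R^{n+1}. \]
The components are analytic and linearly independent, so their Wronskian is nonzero somewhere. Near such a point, Hermite interpolation by them is uniquely solvable. Hence, for $j\ne j'$, the analytic function
\begin{equation}\label{herm}
\det\big[\cu(t_1),\dots,\cu(t_{n-1}),\cu'(t_j),\cu'(t_{j'})\big]
\end{equation}
is not identically zero on $\R^{n-1}$. Shrink $O$ so that none of these functions vanishes on it. Then $\cu(t_1),\dots,\cu(t_{n-1})$ are independent on $O$. For $n=2$ there is no condition \eqref{herm}, and the independence is trivial.

Suppose that, for all $t'\in O$, the constant $1$ lies in the span of $\varphi_1,\dots,\varphi_n$ on $\{t_1,\dots,t_{n-1},\xi(t')\}$. Then the matrix with the columns $\cu(t_j)$ and $\cu(\xi(t'))$ has rank $n-1$, and
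\[ \cu(\xi(t'))=\sum_{j=1}^{n-1}b_j(t')\,\cu(t_j) \]
with analytic $b_j$. Differentiation with respect to $t_j$ gives
\[ b_j\,\cu'(t_j)\in\spa\{\cu(t_1),\dots,\cu(t_{n-1}),\cu'(\xi(t'))\}. \]
This space has dimension at most $n$. Since \eqref{herm} does not vanish, at most one $b_j(t')$ is nonzero. The first component of $\cu$ shows that $\sum_jb_j=1$, so $\cu(\xi(t'))=\cu(t_j)$ for some $j$. Thus every $t'\in O$ has a double point among its coordinates, which contradicts Step~2.

For some $t'\in O$, the values of $\lambda$ that correspond to $t_1,\dots,t_{n-1},\xi(t')$ therefore form a set $\Sigma$ as in Lemma~\ref{lem:fail}.
\end{proof}

Combining the two theorems with Proposition~\ref{prop:rep} gives the announced characterization.

\begin{corollary}\label{cor:char}
Let the filter $F$ be real-analytic on $(0,\infty)$, and consider the aggregation method with the discrepancy principle for some $\tau>1$. The following are equivalent.
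\begin{itemize}
\item[(i)] For every compact $A$ and every geometrically decreasing parameter sequence, the method is of optimal order for all $\nu>0$.
\item[(ii)] For every compact $A$ and every geometrically decreasing parameter sequence, there is $\nu>0$ with $\liminf_{\delta\to0}\Delta_\nu(\delta)<\infty$.
\item[(iii)] $F$ is totally positive.
\item[(iv)] $1/M$ belongs to the Laguerre--P\'olya class.
\end{itemize}
\end{corollary}

\section{Examples}\label{sec:ex}
Table~\ref{tab} lists standard filters; see \cite{EHN} and, for the fractional and weighted variants, \cite{BBDS}. Their Mellin transforms are beta or gamma integrals. In each case $1/M$ is a real entire function of order one with only real zeros, so Theorem~\ref{th:main} applies to the aggregation method. The first three filters also satisfy \eqref{taylor} and may be mixed with Krylov steps in any pattern.

\begin{table}[ht]
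\centering
\caption{Totally positive filters.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
Method & $F(s)$ & $M(z)$\\\hline
Tikhonov & $s/(1+s)$ & $\pi/\sin(\pi z)$\\
Iterated Tikhonov, $p>0$ & $1-(1+s)^{-p}$ & $\Gamma(1-z)\Gamma(p+z)/(z\Gamma(p))$\\
Showalter (gradient flow) & $1-e^{-s}$ & $\Gamma(1-z)/z$\\
Fractional Tikhonov, $p\ge\frac12$ & $(s/(1+s))^p$ & $\Gamma(z)\Gamma(p-z)/\Gamma(p)$\\
Weighted Tikhonov, $p\ge\frac12$ & $s^p/(1+s^p)$ & $\pi/(p\sin(\pi z/p))$
\end{tabular}
\end{table}

The filter factors of Landweber iteration are not functions of $\lambda/\alpha$, but a change of the operator reduces them to Showalter's.

\begin{corollary}
Let $\|A\|<1$, and let $1\le k_1<k_2<\dots$ be integers with $\sup_ik_{i+1}/k_i<\infty$. Let $x_n$ minimize the residual over the span of the Landweber iterates $x[1-(1-\lambda)^{k_i}]$, $i\le n$. Then $n_*$ is finite, and \eqref{oracle} holds for every $\nu>0$ with a constant independent of $\xd$, $\yd$, and $\delta$.
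\end{corollary}
\begin{proof}
Let $S=s(\Op)$ with $s(\lambda)=(-\log(1-\lambda)/\lambda)^{1/2}$ and $s(0)=1$. Then $S$ is bounded and $S\ge I$. The Showalter solution for the operator $AS$ with parameter $1/k$ is $S^{-1}$ times the $k$th Landweber iterate, and the two residuals agree. Apply Theorem~\ref{th:main} to $AS$, the solution $S^{-1}\xd$, and $\alpha_i=1/k_i$. As $S\ge I$ commutes with $\Op$, the resulting infimum is at most the one in \eqref{oracle}. Transforming back costs a factor $\|S\|$.
\end{proof}

For $k_i=i$ the span is the Krylov space, and we recover the optimal order of CGNE. The choice $k_i=2^i$ shows that logarithmically many of the iterates already suffice.

Next we consider fractional asymptotical regularization of order $\theta\in(0,2)$ \cite{ZH}. Its filter is $F(s)=1-E_\theta(-s)$, where $E_\theta$ is the Mittag-Leffler function.

\begin{corollary}
For $0<\theta<2$, the filter $1-E_\theta(-s)$ has the properties in Corollary~\ref{cor:char} if and only if $1/\theta$ is an integer.
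\end{corollary}
\begin{proof}
For $0<\operatorname{Re}w<1$ one has \cite{GKMR}
\[ \int_0^\infty E_\theta(-s)s^{w-1}\,ds=\frac{\Gamma(w)\Gamma(1-w)}{\Gamma(1-\theta w)} . \]
Splitting the integrals at $s=1$ shows that $-M(z)$ is the continuation of this function to $w=-z$. Thus
\[ 1/M(z)=\Gamma(1+\theta z)\,\frac{\sin(\pi z)}{\pi}. \]
This is entire exactly when all poles $-j/\theta$, $j\ge1$, of the first factor are integers. In that case it has order one and only real zeros.
\end{proof}

Theorem~\ref{th:conv} also applies to the following analytic filters.
\begin{itemize}
\item The flow with vanishing damping that underlies Nesterov acceleration \cite{BDES} has $1-F(s)=\Gamma(p+1)(2/\sqrt s)^pJ_p(\sqrt s)$ with a Bessel function of order $p>-\frac12$. This $F$ takes values above $1$, which Proposition~\ref{prop:rep} excludes.
\item The filter $(1-e^{-s})^2$ is monotone and has infinite qualification. However, $M(z)=(2-2^z)\Gamma(1-z)/z$ has nonreal zeros.
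\item For Tikhonov solutions and $0<\epsilon<1$, the average $(1-\epsilon)x_\alpha+\epsilon x_{\alpha/2}$ has $M(z)=(1-\epsilon+\epsilon2^z)\pi/\sin(\pi z)$, again with nonreal zeros. So there are monotone filters arbitrarily close to Tikhonov's that cannot be aggregated.
\end{itemize}

\subsubsection*{Further comments}
Two totally positive families cannot always be mixed. Take one Tikhonov solution and one Showalter solution, that is, $f_1=\lambda/(1+\lambda)$ and $f_2=1-e^{-\lambda}$. The quotient $f_2/f_1$ has the same limit at $0$ and at $\infty$, so it takes some value at two points. Since $f_1$ is injective, Lemma~\ref{lem:fail} applies to these two points. The same argument works for $f_1=\lambda$ and $f_2=\lambda^2/(1+\lambda^2)$, a Krylov step followed by a weighted Tikhonov step. Hence \eqref{taylor} cannot simply be omitted from Theorem~\ref{th:main}. The mixed spaces of \cite{KZ} avoid this failure because the Krylov vectors are limits of combinations of Tikhonov solutions with large parameters.

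Analyticity cannot be omitted from Theorem~\ref{th:conv} either. A monotone filter with $F=0$ on $[0,1]$ and $F=1$ on $[2,\infty)$ is not totally positive, since a bounded P\'olya variable is constant. But for parameters decreasing to zero, $\|x_n\|\le\|\yd\|/\sqrt{\alpha_n}$, and the residual on the source set is at most $\delta+(2\alpha_n)^{\nu+1/2}$. So $n_*$ is bounded there, and $\Delta_\nu(\delta)$ is finite. We have no characterization for non-analytic filters.

\section{Conclusion}
The regularizing effect of aggregation does not depend on the rational form of Tikhonov regularization. Under the ratio condition \eqref{ratio} on a null sequence of parameters, total positivity of the filter gives convergence and optimal order without saturation. Under \eqref{taylor}, the same holds for mixed spaces. Among real-analytic filters, total positivity is also necessary for a finite worst-case error with all operators and all geometric sequences. For such filters, whether a method can be aggregated is thus decided by a single Mellin transform.

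\end{document}
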